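# A short proof of the convergence rate of the gradient LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kim and Kim (2004) states that $m$ iterations of the gradient LASSO leave an excess risk of at most $2M/(m+2)$. We prove the slightly stronger bound $2M/(m+3)$ by differentiating the reciprocal of the excess risk along the segment of the line search. Each iteration raises this reciprocal by at least the area of a triangle, and that area is always $1/(2M)$. No step size schedule or nonlinear recurrence is needed. The proof covers the original algorithm with one $L_1$ constraint, and any number of constraints when the blocks are moved together. This qualification is unavoidable: with two or more constraints, the theorem as printed is false.

## 1. Introduction

The LASSO of Tibshirani (1996) fits a regression model under a bound on the $L_1$ norm of the coefficients. Kim and Kim (2004) allowed $d$ such bounds, one for each block of coefficients, and proposed the gradient LASSO, which builds on the $L_1$ boosting of Mason et al. (2000). Their Theorem 1 bounds the excess risk after $m$ iterations by $2M/(m+2)$, where $M$ is the Lipschitz constant of the gradient times the squared diameter of the feasible set.

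For $d=1$, the algorithm is the method of Frank and Wolfe (1956) with exact line search. The shortest proofs of its rate that we know are of two kinds. Jaggi (2013) compared the $m$th step with one of size $2/(m+2)$ and verified the rate by induction. Pokutta (2024) and Chewi (2026) give recent accounts of this induction. Bach (2015) derived a quadratic recurrence and solved it by passing to reciprocals. Both kinds first integrate a derivative to obtain a recurrence, and then need a second argument to solve the recurrence.

In this paper, we take the reciprocal before integrating, so that the integral is already a constant and only a sum remains. The rate itself is known, and our contribution is this shorter derivation. We also show that the printed theorem fails for every $d\ge2$. Hence, for $d\ge 2$, we prove the bound for a corrected update.

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the proof and compares it with earlier ones. Section 5 gives the counterexample, and section 6 concludes.

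## 2. LASSO

We follow the setting of Kim and Kim (2004). The data are $(y_i,\mathbf{x}_i)$, $i=1,\ldots,n$, and each input consists of $d$ blocks $\mathbf{x}_{il}=(x_{il1},\ldots,x_{ilp_l})$. Given a loss $\ell$ and bounds $\lambda_l\ge0$, the problem is to minimize

$$\sum_{i=1}^n \ell\Big(y_i,\sum_{l=1}^d\sum_{k=1}^{p_l}x_{ilk}\beta_{lk}\Big)\quad\text{subject to}\quad \sum_{k=1}^{p_l}|\beta_{lk}|\le\lambda_l,\quad l=1,\ldots,d.$$

An intercept, if present, counts as a block.

It is convenient to work with the vector $f\in R^n$ of fitted values. Put $\mathbf{z}_{lk}=\lambda_l(x_{1lk},\ldots,x_{nlk})$ and $\mathcal{F}_l=\{\pm\mathbf{z}_{l1},\ldots,\pm\mathbf{z}_{lp_l}\}$. The problem becomes that of minimizing

$$C(f)=\sum_{i=1}^n\ell(y_i,f_i)\quad\text{over}\quad\mathcal{S}=co(\mathcal{F}_1)+\cdots+co(\mathcal{F}_d),$$

where $co$ denotes the convex hull. The set $\mathcal{S}$ is compact and convex.

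## 3. Algorithm

Write the $m$th iterate as $F_m=\sum_l F_{ml}$ with $F_{ml}\in co(\mathcal{F}_l)$.

**Gradient LASSO with joint update**

1. Start from $F_{0l}=0$ for all $l$.
2. For $m=0,1,2,\ldots$
   - (a) For each $l$, choose $\mathbf{v}_{ml}\in\mathcal{F}_l$ minimizing $\langle\nabla C(F_m),\mathbf{v}_{ml}\rangle$. Put $\mathbf{v}_m=\sum_l\mathbf{v}_{ml}$.
   - (b) Choose $\hat\alpha\in[0,1]$ minimizing $C(F_m+\alpha(\mathbf{v}_m-F_m))$.
   - (c) Put $F_{m+1,l}=F_{ml}+\hat\alpha(\mathbf{v}_{ml}-F_{ml})$ for all $l$.

A linear function is minimized over a sum of sets one summand at a time. Therefore

$$\langle\nabla C(F_m),\mathbf{v}_m\rangle=\min_{f\in\mathcal{S}}\langle\nabla C(F_m),f\rangle, \tag{1}$$

and the algorithm is the Frank–Wolfe method on $\mathcal{S}$.

**Remark.** The *original algorithm* of Kim and Kim (2004) moves only the block $l$ for which $\langle\nabla C(F_m),\mathbf{v}_{ml}\rangle$ is smallest, with a line search along $\mathbf{v}_{ml}-F_{ml}$. It stops if this smallest value is zero. In that event $\nabla C(F_m)$ is orthogonal to $\mathcal{S}$, so $F_m$ is optimal for convex $C$, and we continue the sequence with $\hat\alpha=0$. For $d=1$, the two algorithms are thus identical. For $d\ge2$, they compute the same inner products and one line search per iteration, but the joint update may add $d$ nonzero coefficients instead of one.

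## 4. Convergence Analysis

Our assumptions are those of Kim and Kim (2004): $C$ is convex, and $\|\nabla C(f)-\nabla C(g)\|\le L\|f-g\|$ for $f,g\in\mathcal{S}$ in the Euclidean norm. Put

$$M=L\max_{f,g\in\mathcal{S}}\|f-g\|^2,\qquad \Delta C(F)=C(F)-\min_{f\in\mathcal{S}}C(f).$$

**Theorem 1** *For the original algorithm with $d=1$, and for the joint update with any $d$,*

$$\Delta C(F_m)\le\frac{2M}{m+3}\qquad\text{for all } m\ge1.$$

Let $h_j=\Delta C(F_j)$, and let $H_j(\alpha)=\Delta C(F_j+\alpha(\mathbf{v}_j-F_j))$ for $\alpha\in[0,1]$. The function $H_j$ starts at $h_j$ and has minimum $h_{j+1}$. In particular, $h_{j+1}\le h_j$. We need one estimate of its slope.

**Lemma 1** *For $\alpha\in[0,1]$, we have $H_j'(\alpha)\le M\alpha-h_j$.*

**Proof.** By (1) and convexity,

$$H_j'(0)=\min_{f\in\mathcal{S}}\langle\nabla C(F_j),f-F_j\rangle\le\min_{f\in\mathcal{S}}\big(C(f)-C(F_j)\big)=-h_j.$$

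By the Cauchy–Schwarz inequality and the Lipschitz condition, $H_j'(\alpha)-H_j'(0)\le L\alpha\|\mathbf{v}_j-F_j\|^2\le M\alpha$. □

**Proof of Theorem 1.** We may assume $h_m>0$. Lemma 1 gives

$$h_1\le H_0(1)\le h_0+\int_0^1(M\alpha-h_0)\,d\alpha=\frac M2 .$$

So for $1\le j<m$, the interval $[0,h_j/M]$ lies in $[0,1]$. On this interval $H_j'\le0$, whence $0<h_{j+1}\le H_j\le h_j$ and

$$\frac1{h_{j+1}}-\frac1{h_j}\;\ge\;\int_0^{h_j/M}\frac{-H_j'(\alpha)}{H_j(\alpha)^2}\,d\alpha\;\ge\;\int_0^{h_j/M}\frac{h_j-M\alpha}{h_j^2}\,d\alpha\;=\;\frac1{2M}. \tag{2}$$

Summing over $j$ gives $1/h_m\ge 2/M+(m-1)/(2M)=(m+3)/(2M)$. □

The last integral in (2) is the area of a triangle with base $h_j/M$ and height $1/h_j$. Near the optimum the base is short, but the height grows in the same proportion. This is the reason for the rate $1/m$.

**Remark.** The closest earlier argument is the line search case of Lemma 1 in Bach (2015). The estimate $h_1\le M/2$, the summation of reciprocals and the bound $2M/(m+3)$ all appear there. The two estimates in the proof of our Lemma 1 are standard, and the second also occurs in Kim and Kim (2004). Differentiating a reciprocal is the usual way to solve $h'\le-ch^2$, and differential inequalities have been used for the continuous time Frank–Wolfe flow (see Chen & Sun, 2022). What we have not seen elsewhere is (2), which applies this device inside a single step of the discrete algorithm.

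To see what (2) saves, note that the proofs cited in section 1 rest on the quadratic upper bound for a function with Lipschitz gradient. This bound, which is proved by integration or taken as the definition of smoothness, leads to

$$h_{j+1}\le(1-\alpha)h_j+\frac{M\alpha^2}{2},\qquad\alpha\in[0,1]. \tag{3}$$

They then continue as follows.

- Kim and Kim (2004) minimize (3) in two cases to get $h_{j+1}\le h_j-h_j^2/(2M)$. They verify the rate by induction, using the monotonicity of $x-x^2/(2M)$.
- Jaggi (2013) and Pokutta (2024) supply the schedule $\alpha=2/(j+2)$ and the rate in advance. They close an induction with $(j+1)(j+3)\le(j+2)^2$.
- Bach (2015) obtains the quadratic recurrence by a minimization in two cases, converts it into an inequality between reciprocals, and sums.

Our proof uses (3) only for $j=0$ and $\alpha=1$, a starting estimate that all these proofs share. For the later iterations, the single line (2) replaces the quadratic upper bound, the recurrence, and the induction or conversion that solves it. Nothing has to be guessed, since we integrate for as long as Lemma 1 guarantees descent.

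## 5. A Counterexample with Several Constraints

The restriction to $d=1$ for the original algorithm cannot be removed.

**Proposition 1** *For every $d\ge2$, there is a least squares problem on which the original algorithm does not converge to the optimum, and $\Delta C(F_m)>2M/(m+2)$ for every $m\ge1$. On this problem, every method that starts from zero and changes one block per iteration violates the bound at $m=1$.*

**Proof.** Blocks whose inputs are zero have no effect, so it is enough to treat $d=2$. Take $n=2$, $p_1=p_2=1$, $\mathbf{z}_{11}=(1,0)$, $\mathbf{z}_{21}=(0,1)$ and

$$C(f)=(8-f_1)^2+(6-f_2)^2.$$

Then $\mathcal{S}=[-1,1]^2$, $L=2$ and $M=16$. The minimum is $C(1,1)=74$.

Since $\nabla C(0,0)=(-16,-12)$, the algorithm selects the first block, and the line search gives $F_1=(1,0)$. Since $\nabla C(1,0)=(-14,-12)$, it selects the first block again. Now the direction is $\mathbf{v}_{11}-F_{11}=0$, so the iterate never moves again. Thus, for all $m\ge1$,

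$$\Delta C(F_m)=85-74=11>\frac{32}{3}\ge\frac{2M}{m+2}.$$

Finally, any first iteration that changes only one block leaves one coordinate at zero. It therefore has $C(F_1)\ge\min\{C(1,0),C(0,1)\}=85$. □

**Remark.** The proof of Lemma 2 in Kim and Kim (2004) asserts that the initial slope along the chosen direction is at most $-\Delta C(F_m)$. For $d=1$ this is true, by our Lemma 1. In the example, the slope at $m=1$ is $0$ while $\Delta C(F_1)=11$. Section 4 uses the selection rule only through this inequality. Hence, for any $d$, our proof also covers every run of the original algorithm along which the inequality holds.

The condition $m\ge1$ is implicit in Kim and Kim (2004), whose induction starts there. It is needed even for $d=1$: if $C(f)=(8-f)^2$ and $\mathcal{S}=[-1,1]$, then $\Delta C(F_0)=15>8=M$.

## 6. Discussion

We obtained the rate of the gradient LASSO from one slope estimate and the area of a triangle. With one constraint, this proves the theorem of Kim and Kim (2004) under its original assumptions, with $m+3$ in place of $m+2$. With several constraints the printed statement is false, and the same proof gives the bound for the joint update.

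If only one block may move in each iteration, Proposition 1 shows that both the selection rule and the bound must change. Rates for such methods are given by Lacoste-Julien et al. (2013) for random selection, and by Braun et al. (2024) for rules that visit every block regularly.
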